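\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\tX}{\widetilde{\mathcal{X}}^{n}}
\newcommand{\hd}[1]{\par\bigskip\noindent\textbf{#1}}

\begin{document}
\title{\bf Exactly characterizing sample projection depth contours and medians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13cm}
\small\textbf{Abstract}. When $(\mu,\sigma)$ = (Med, MAD), the sample outlyingness function is a maximum of finitely many affine functions, so projection depth regions and the set of projection medians are polytopes. We ask which functions and polytopes actually occur for data in general position. Up to a constant factor, every positive function of the known form occurs, with a sample size linear in the number of terms. A polytope is the median set of a sample lying in an open convex set $B\subset\R^p$ if and only if it lies in a $(p-2)$-dimensional flat that meets $B$. The uniqueness attributed to the sample projection median thus holds in the plane and fails for every $p\ge3$, and we show that it fails with positive probability. For $p\ge3$ the median can also lie arbitrarily far outside the convex hull of the data, and it has no continuous version.
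\end{minipage}
\end{center}

\section{Introduction}

Depth functions rank the points of $\R^p$ by their centrality in a data cloud. Their contours play the role of quantiles, and their maximizers that of the median. Projection depth (Liu, 1992; Zuo and Serfling, 2000; Zuo, 2003) is built on the outlyingness of Stahel (1981) and Donoho (1982). Its median is affine equivariant and has a very high breakdown point (Tyler, 1994; Zuo, 2003).
\medskip

Zuo and Lai (2011) showed that finitely many directions suffice to compute the bivariate depth of a point. Liu, Zuo and Wang (2013) proved that, in any dimension, one finite set of directions serves all points at once; see also Liu and Zuo (2014). They concluded that the contours are polyhedral and that the deepest points form a single point or a convex polyhedral set. Zuo (2013) then reported that the projection median, in contrast to the halfspace median, is unique. This has since been invoked for samples in general position in arbitrary dimension (Liu, 2017, proof of Theorem 1). For halfspace depth, Pokorn\'y, Laketa and Nagy (2022) studied the possible dimensions of the sample median set and excluded $p-1$ under mild conditions.
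\medskip

However, the converse of the result of Liu, Zuo and Wang does not seem to have been considered. Which piecewise linear functions, which contours and which median sets come from data? The contours in their examples suggest strong restrictions, since many of them are close to ellipses.
\medskip

In this paper, we show that their formula is the only restriction on the family of contours when the maximal depth is below one (Theorem 1). We then determine all median sets, together with their possible positions relative to the data (Theorem 2). Each dimension from $0$ to $p-2$ occurs with positive probability (Theorem 3). In particular, the uniqueness statement in the form just quoted is false for $p\ge3$.
\medskip

Section 2 fixes the notation. Section 3 explains how to make prescribed directions the only relevant ones. Section 4 treats the contours and the median, and Section 5 gives two small examples that can be checked by hand. The main proofs are in the Appendix.

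\section{Definition}

Let $\X=\{X_1,\dots,X_n\}\subset\R^p$ with $p\ge2$ and $n\ge2p$, and put $h=\lfloor n/2\rfloor+1$. The median Med of $n$ numbers is the average of the \emph{middle} order statistics, those of ranks $n-h+1$ and $h$. For $u\in\R^p$ write
$$
\mu(u)=\mathrm{Med}\{u^\tau X_a\},\qquad \sigma(u)=\mathrm{Med}\{|u^\tau X_a-\mu(u)|\}.
$$
We call $|u^\tau X_a-\mu(u)|$ the \emph{deviation} of $X_a$. Both functions are positively homogeneous in $u$ and jointly continuous in $u$ and the sample; $\mu$ is odd and $\sigma$ is even. For $u\neq0$, we have $\sigma(u)=0$ exactly when $h$ observations lie on a hyperplane orthogonal to $u$. This cannot happen in \emph{general position}, that is, when no hyperplane contains $p+1$ observations. Define
$$
Q(u,x,\X)=\frac{u^\tau x-\mu(u)}{\sigma(u)},\qquad O(x,\X)=\sup_{\|u\|=1}|Q(u,x,\X)|,\qquad PD(x,\X)=\frac1{1+O(x,\X)}.
$$
The region $PR(\alpha,\X)$ is $\{x:PD(x,\X)\ge\alpha\}$, the contour $PC(\alpha,\X)$ is $\{x:PD(x,\X)=\alpha\}$, and $PM(\X)$ is the set of all minimizers of $O(\cdot,\X)$. All three are affine equivariant. A \emph{flat} is an affine subspace, and a \emph{polytope} is the convex hull of a nonempty finite set.
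\medskip

We use one result of Liu, Zuo and Wang (2013; Theorem 1 and Section 4 of the arXiv version): if $\X$ is in general position, there are finitely many unit vectors $u_i$, not depending on $x$, such that $O(x,\X)=\max_iQ(u_i,x,\X)$ for all $x$. Since $Q$ is odd in $u$ and $O(x,\X)\to\infty$ as $\|x\|\to\infty$, the function $O(\cdot,\X)$ has the form
\begin{equation}\label{form}
f(x)=\max_{1\le i\le M}\frac{|u_i^\tau x-m_i|}{s_i},
\end{equation}
where $s_i>0$ and the unit vectors $u_i$ are pairwise nonparallel and span $\R^p$. These conditions are always understood as part of \eqref{form}.

\section{The main idea}

To realize a given $f$, we prescribe $\mu$ and $\sigma$ at the $u_i$ and make $\sigma$ rise so steeply around them that no other direction contributes. A suitable tie among $p$ observations produces such a rise.
\medskip

Call a unit vector $u$ a \emph{cusp} of $\X$ if there is a set $J$ of $h$ observations, containing $p+1$ observations $Y_0,\dots,Y_p$, such that:
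\begin{itemize}
\item both middle order statistics of the projections $u^\tau X_a$ equal $\mu(u)$;
\item $u^\tau Y_1=\dots=u^\tau Y_p$, with $\mu(u)<u^\tau Y_0<u^\tau Y_1$ for odd $n$, and $\mu(u)<u^\tau Y_1<u^\tau Y_0$ for even $n$;
\item the other members of $J$ have smaller deviations than all the $Y_j$, and the observations outside $J$ have larger deviations than all the $Y_j$.
\end{itemize}
The observations with projection $\mu(u)$ are called \emph{central}. For $1\le j\le p$, put $A_j=Y_j$ if $n$ is odd and $A_j=(Y_0+Y_j)/2$ if $n$ is even. Observations keep these names when the sample is perturbed. By the definition of MAD,
\begin{equation}\label{low}
\sigma(u')\ \ge\ \max_j\,u'^\tau A_j-\mu(u')
\end{equation}
in every direction $u'$ in which $J$ has the $h$ smallest deviations. For directions and samples close enough to $u$ and $\X$, equality holds in \eqref{low}, and $\mu(u')$ is the average of two order statistics, of fixed ranks, of the central projections.

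\hd{Proposition 1.} Let $u_1,\dots,u_M$ be cusps of a sample $\X$, not necessarily in general position, with associated points $Y_{ij}$ and $A_{ij}$. Put $g(x)=\max_i|Q(u_i,x,\X)|$. Let $K$ be a single point or, if the $u_i$ span $\R^p$, the whole of $\R^p$. Assume that $g>0$ on $K$, and define the seminorm
$$
N(u,t)=\sup_{x\in K}\frac{|u^\tau x-t|}{g(x)}.
$$
Suppose that
\begin{itemize}
\item[(a)] $\max_jv^\tau(A_{ij}-Z)>N(v,v^\tau Z)$ for all $i$, all nonzero $v\perp u_i$, and all $Z$ in the convex hull of the central observations of $u_i$;
\item[(b)] $\sigma(u)>N(u,\mu(u))$ for every $u$ that is not a multiple of some $u_i$.
\end{itemize}
Then, for every sample $\tX$ in a neighborhood of $\X$,
$$
O(x,\tX)=\max_i|Q(\tilde u_i,x,\tX)|,
$$
where $\tilde u_i$ is the unit normal, close to $u_i$, of the hyperplane through $\tilde Y_{i1},\dots,\tilde Y_{ip}$. This holds for all $x$ if $K=\R^p$, and on a fixed ball around $K$ if $K$ is a point.
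\bigskip

To meet these conditions, we keep slightly fewer than half of the observations in a bounded set and send the others far away. The MAD is then huge, except in the directions where enough distant observations project close to the median. This leads to the following converse of the result of Liu, Zuo and Wang.

\hd{Theorem 1.} A function $f:\R^p\to(0,\infty)$ is proportional to the outlyingness function of a sample in general position if and only if it has the form \eqref{form}. In that case there is $T_0=T_0(f)$ such that, for every $T\ge T_0$ and every $n\ge8(p+1)M$, some sample $\X$ in general position satisfies
$$
O(x,\X)=f(x)/T\qquad\text{for all }x\in\R^p.
$$

\hd{Remark 1.} The factor $T$ changes the depth labels but not the family of contours. It cannot be prescribed freely. Suppose that $M>2p$, that no term of \eqref{form} is redundant, and that no $p+1$ of the hyperplanes $u_i^\tau x=m_i$ have a common point. If $O=f/T$, then $\mu(u_i)=m_i$ and $\sigma(u_i)=Ts_i$, so each slab $|u_i^\tau x-m_i|\le Ts_i$ contains at least half of the sample. For small $T$ no point lies in more than $p$ slabs, which makes this impossible. We do not determine the smallest admissible $T$. The assumption $f>0$ leaves out only the case of maximal depth one.

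\hd{Remark 2.} For fixed $p$, the order $M$ of the sample size is optimal. Consider the tuples of vectors $(u_i,m_i)/s_i$ that, with their negatives, are all vertices of their convex hull. They form a nonempty open subset of $\R^{M(p+1)}$, and $f$ determines such a tuple up to order and signs. The relation $O(\cdot,\X)=f/T$ is semialgebraic, and $(\X,T)$ has $np+1$ coordinates. Hence almost every such $f$ requires $np+1\ge M(p+1)$.

\section{Exact characterization of $PC(\alpha,\X)$ and $PM(\X)$}

Let $P$ be any $p$-dimensional polytope. For each facet normal $u_i$, taken up to sign, let $[m_i-s_i,m_i+s_i]$ be the range of $u_i^\tau x$ on $P$. Then $P=\{f\le1\}$. If $f$ has a zero, add a term in a new direction that is positive there and at most $1$ on $P$. Theorem 1, with $\alpha=T/(T+1)$, now gives

\hd{Corollary 1.} For every $p$-dimensional polytope $P$ and every $\alpha<1$ close enough to $1$, some sample in general position has $PR(\alpha,\X)=P$ and $PC(\alpha,\X)=\partial P$.
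\bigskip

The median set, on the other hand, is restricted both in dimension and in position. A single condition describes both restrictions.

\hd{Theorem 2.} Let $B\subset\R^p$ be open and convex, and let $P\subset\R^p$. There is a sample $\X\subset B$ in general position with $PM(\X)=P$ if and only if $P$ is a polytope contained in a $(p-2)$-dimensional flat that meets $B$. In that case such samples exist for all $n\ge n_0$, where $n_0$ depends only on $p$ and the number of facets of $P$.
\bigskip

For $p=2$ the flat is a point. The bivariate median is therefore unique, in agreement with Zuo (2013), and lies in the convex hull of the data. For $p=3$, the median set can be any point of space, or any segment whose line meets $B$, however small $B$ is. In general, every polytope of dimension at most $p-3$ occurs, wherever it is placed.
\medskip

One might hope that such samples form a null set, since a generic linear program has a unique solution. This is not so. Several of the relevant directions can be determined by the same tied observations, and their linear dependence then survives every small perturbation of the data.

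\hd{Theorem 3.} For each $p\ge3$ there is $n_0(p)$ such that the following hold for all $n\ge n_0(p)$. In (i) and (ii), the observations are i.i.d.\ with a density that is positive on some ball.
\begin{itemize}
\item[(i)] $\Pr\{\dim PM(\X)=k\}>0$ if and only if $0\le k\le p-2$.
\item[(ii)] $\Pr\{PM(\X)\subset U\}>0$ for every nonempty open set $U\subset\R^p$, even if the density has bounded support.
\item[(iii)] No rule that selects a point of $PM(\X)$ is continuous on the set of samples in general position.
\end{itemize}

\hd{Remark 3.} Uniqueness does hold, in every dimension, for a distribution whose functions $\mu$ and $\sigma>0$ are differentiable off the origin. Let $x$ and $x'$ both have the minimal outlyingness $\beta^*$, and let $u$ maximize $Q$ at their midpoint. Then $Q$ equals $\beta^*$ in direction $u$ at both points. The nonpositive function $w\mapsto w^\tau x-\mu(w)-\beta^*\sigma(w)$ vanishes at $u$, and so does its analogue for $x'$. Hence $x=\nabla\mu(u)+\beta^*\nabla\sigma(u)=x'$. This argument breaks down at a cusp.

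\section{Examples}

The following samples in $\R^3$ are verified without using the theorems. In both, $\delta>0$ is small.

\hd{Example 1 (a segment of medians, $n=7$).} Take the origin, the three cyclic shifts of $(-1,2+\delta,2-\delta)$, and the three cyclic shifts of $(-3,-\delta,\delta)$. This is a slightly twisted triangular prism with its center. (Pokorn\'y, Laketa and Nagy, 2022, also use a prism in their examples for the halfspace median.) At $\delta=0$, the only planes containing four of the points are the three side faces.

Let $b_1,b_2,b_3$ be the cyclic shifts of $b_1=(2,-1,-1)/3$. The projections on each $b_i$ are
$$
-2,\ -2,\ 0,\ 1-\delta,\ 1-\delta,\ 1+\delta,\ 1+\delta,
$$
so $\mu(b_i)=1-\delta$ and $\sigma(b_i)=2\delta$. As $b_1+b_2+b_3=0$, we get $O(x,\X)\ge\beta:=(1-\delta)/(2\delta)$, with strict inequality off the axis $x_1=x_2=x_3$.

The two points with projection $1\pm\delta$ on $b_1$ are the ends of a face diagonal with midpoint $\frac32(1\pm\delta)b_1$. The directions of the two diagonals span $b_1^\perp$, also at $\delta=0$. Thus the diagonals are skew, and the sample is in general position. Let $u=b_1+v$ with $v\perp b_1$ and $\|v\|$ below a small constant. Then $\mu(u)$ is the minimum, and $\sigma(u)$ the range, of the four projections from this face. Hence $0<\mu(u)\le1-\delta$ and $\sigma(u)\ge2\delta+\kappa\|v\|$, with $\kappa>0$ independent of $\delta$. Fix $\ell>0$. For $x$ on the axis with $\|x\|\le\ell$,
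$$
|Q(u,x,\X)|\le\frac{1-\delta+\ell\|v\|}{2\delta+\kappa\|v\|}\le\beta
$$
once $\beta\kappa\ge\ell$. The same holds near each $\pm b_i$, and in the remaining directions $|Q|$ stays bounded as $\delta\to0$. So $PM(\X)$ is a segment of the axis, and its length tends to infinity as $\delta\to0$, although the data stay bounded.

\hd{Example 2 (all medians outside the convex hull, $n=6$).} Take the points $e_i$ and $2e_i+\delta e_{i+1}$, where $e_1,e_2,e_3$ is the standard basis and $e_4=e_1$. Any four of them span a tetrahedron of bounded diameter and of volume at least a constant times $\delta$. For a unit vector $u$, four observations have deviation at most $2\sigma(u)$, so $\sigma(u)\ge c\delta$ with $c>0$ constant. Two of these four have the same index $i$, which gives $|\mu(u)|\le6\sigma(u)+\delta$. Hence $O(0,\X)\le6+1/c$.

On the other hand, $\mu(e_i)=\sigma(e_i)=\delta/2$, so $O(x,\X)\ge|2x_i/\delta-1|$. All medians therefore tend to the origin as $\delta\to0$. The data lie in the halfspace $x_1+x_2+x_3\ge1$, so every projection median has halfspace depth zero.

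\section*{Appendix\quad{\sc Proofs of main results}}

\noindent\textbf{Proof of Proposition 1.} If $K=\R^p$, the vectors $(u_i,m_i)$ with $m_i=\mu(u_i)$ span $\R^{p+1}$, because the $u_i$ span $\R^p$ and $g$ has no zero. Hence
\begin{equation}\label{coer}
g(x)\ge c(1+\|x\|)\quad\text{for some }c>0,
\end{equation}
and $N$ is finite. By (a), the projections of $A_{i1}-Z,\dots,A_{ip}-Z$ on $u_i^\perp$ are the vertices of a simplex with $0$ in its relative interior. So $Y_{i1},\dots,Y_{ip}$ are affinely independent, and $\tilde u_i$ is well defined and continuous in the sample.

Define $\tilde g$ and $\tilde N$ from $\tX$ and the $\tilde u_i$; if $K$ is a point, replace it in $\tilde N$ by a small ball around it. As $\tX\to\X$ and the ball shrinks, $\tilde N\to N$ uniformly on bounded sets. For $K=\R^p$ this holds because \eqref{coer} gives $\tilde g/g\to1$ uniformly. By compactness, (a) persists for the perturbed objects.

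Let $u=\tilde u_i+v$ with $v\perp\tilde u_i$ and $\|v\|$ below a small constant. Order statistics are monotone and translation equivariant, so $\tilde\mu(u)=\tilde\mu(\tilde u_i)+v^\tau Z$ for some $Z$ in the convex hull of the perturbed central observations. By \eqref{low}, (a) and the definition of $\tilde g$,
\begin{equation}\label{chain}
\tilde\sigma(u)\ge\tilde\sigma(\tilde u_i)+\max_jv^\tau(\tilde A_{ij}-Z)
\ge\tilde N(\tilde u_i,\tilde\mu(\tilde u_i))+\tilde N(v,v^\tau Z)\ge\tilde N(u,\tilde\mu(u)),
\end{equation}
where the second inequality is strict for $v\ne0$. The unit vectors not parallel to such a $u$ lie in a fixed compact set on which (b) holds, and there (b) persists. Thus $\tilde\sigma(u)\ge\tilde N(u,\tilde\mu(u))$ for all $u$. This says that $|Q(u,x,\tX)|\le\tilde g(x)$ for all $u\neq0$ and all $x$ in question, and the proposition follows.

\hd{Four devices.} The three constructions below share the following steps.
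\medskip

(D1) \emph{Degenerate limits.} Let $\mathcal W^n$ be a sample, with repetitions allowed. Suppose that the only hyperplanes containing at least $h$ of its points are finitely many $H_i$, with unit normals $u_i$, and that $H_i$ contains exactly $h$ points, forming the set $J_i$. Given $\rho>0$, call $u_i+v$ \emph{near} if $v\perp u_i$ and $\|v\|\le\rho$. Call a unit vector \emph{remote} if it is parallel to no near vector. For each small $\rho$ there is $c>0$ such that, in every sample close enough to $\mathcal W^n$,
\begin{itemize}
\item $\sigma(u)\ge c$ for remote $u$;
\item $J_i$ has the $h$ smallest deviations in each near direction $u_i+v$.
\end{itemize}
This follows by continuity. Indeed, the MAD of $\mathcal W^n$ vanishes only at multiples of the $u_i$, and at $u_i$ exactly the members of $J_i$ have deviation zero. By homogeneity and evenness, (b) need only be checked for near and remote vectors.
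\medskip

(D2) \emph{Generic vectors.} Fix finitely many hyperplanes $u_i^\perp$. Choose vectors one at a time, each from a relatively open piece of a flat whose linear span is $\R^p$ or some $u_i^\perp$. Keep each vector off all the $u_j^\perp$ and off all subspaces spanned by at most $p-1$ earlier vectors, except for the span of its own flat. Then any other hyperplane $H$ through $0$ contains at most $p-1$ of the vectors. For among $p$ vectors in $H$, one lies in the span of the earlier ones, and this span must be some $u_i^\perp$.
\medskip

(D3) \emph{General position.} Move the observations slightly, one at a time, each within $\R^p$ or within a hyperplane that contains fewer than $p$ of those already treated. Each can be kept off all flats spanned by at most $p$ earlier observations. The result is in general position.
\medskip

(D4) \emph{Levels.} Say that $Y_0,\dots,Y_p$ are at \emph{level} $(m,s)$ in direction $u$ if, for $1\le j\le p$,
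$$
(u^\tau Y_0,\ u^\tau Y_j)=\begin{cases}(m+\tfrac34s,\ m+s)&\text{for odd }n,\\ (m+\tfrac54s,\ m+\tfrac34s)&\text{for even }n.\end{cases}
$$
Suppose also that both middle order statistics equal $m$, that the other members of $J$ have deviation below $s/2$, and that the non-members have deviation above $2s$. Then $u$ is a cusp with $\mu(u)=m$ and $\sigma(u)=s$.

\hd{Proof of Theorem 1.} Necessity was noted in Section 2. Let $f>0$ have the form \eqref{form}. As in \eqref{coer}, $f(x)\ge c(1+\|x\|)$ and $M\ge p+1$. Put $r=p+1$. We construct $h-r$ \emph{inner} observations and $n-h+r$ \emph{outer} ones. Since $n\ge8rM$ and $M\ge r\ge3$,
$$
h-r\ge2(r+2)M,\qquad n-h+r\ge2rM+2rp,
$$
which leaves room for all the points below.
\medskip

\emph{Inner observations.} Choose $a_i\perp u_i$ with $|u_j^\tau a_i|>|m_i|+|m_j|$ for all $j\ne i$. The points $m_iu_i\pm a_i$ lie on the hyperplane $u_i^\tau x=m_i$, and on opposite sides of $u_j^\tau x=m_j$ for $j\ne i$. Let the $i$th \emph{group} consist of $\nu_i\ge r+2$ copies of each of these two points. If parity requires it, add one point off all these hyperplanes. Let $R$ bound the norms of the inner observations, and take any $T>4R/\min_is_i$.
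\medskip

\emph{Outer observations.} Using (D2), choose $n-h+r$ vectors as follows.
\begin{itemize}
\item For each $i$, take $w_{i0},\dots,w_{ip}\in u_i^\perp$ such that $w_{i1},\dots,w_{ip}$ are the vertices of a $(p-1)$-simplex with $0$ and $-w_{i0}$ in its relative interior.
\item Give each $w_{ij}$ a partner so close to $-w_{ij}$ that the two have projections of opposite signs on every $u_l$, $l\ne i$.
\item Arrange the remaining vectors, apart from at most one, in pairs with projections of opposite signs on every $u_l$. For each coordinate vector $e$, let $r$ of these pairs be close to $\pm e$.
\end{itemize}
For large $L$, obtain $Y_{i0},\dots,Y_{ip}$ by moving $Lw_{i0},\dots,Lw_{ip}$ along $u_i$ to level $(m_i,Ts_i)$. Every other vector $w$ gives the observation $Lw$.

As $L\to\infty$, $\X/L$ tends to the sample $\mathcal W^n$ consisting of the chosen vectors and $h-r$ zeros. It satisfies the hypothesis of (D1) with $H_i=u_i^\perp$. For hyperplanes through $0$ this follows from (D2). A hyperplane $u^\tau x=t>0$ misses at least $r$ of the vectors near the coordinate axes, so it contains at most $n-h<h$ points.
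\medskip

\emph{Medians.} Let $L$ be large and $\|u\|=1$. The pairs near the axes give $r$ outer projections above $R$ and $r$ below $-R$. Thus at least $h$ projections are $\ge-R$ and at least $h$ are $\le R$, so $|\mu(u)|\le R$.

Next let $u=u_i+v$ be near, with $\rho$ small and independent of $L$. Set aside the $Y_{ij}$, their partners and the at most two unpaired observations, at most $2r+2$ in all. The other observations outside the $i$th group form pairs, with one member projecting below that whole group and one above it. Since $2\nu_i>2r+2$, both middle order statistics lie within the range of the group's projections. Hence
\begin{equation}\label{med}
\mu(u_i+v)=m_i+v^\tau Z
\end{equation}
for some $Z$ in the convex hull of the group. Inner deviations at $u_i$ are at most $2R<Ts_i/2$. By (D4), $u_i$ is a cusp with $\mu(u_i)=m_i$ and $\sigma(u_i)=Ts_i$, and its central observations form the $i$th group.
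\medskip

\emph{Conditions (a) and (b).} Take $K=\R^p$. Then $g=f/T$ and $N(u,t)\le CT(\|u\|+|t|)$, with $C$ independent of $L$. For $v\perp u_i$ we have $\max_jv^\tau A_{ij}\ge\kappa L\|v\|$ with a constant $\kappa>0$, so (a) holds for large $L$. For near vectors, (D1) makes \eqref{low} available. Together with \eqref{med}, the computation \eqref{chain} then gives (b). For remote vectors, $\sigma(u)\ge cL>CT(1+R)\ge N(u,\mu(u))$. Fix such an $L$.
\medskip

\emph{General position.} In the $i$th group, keep at projection $m_i$ the one or two observations that occupy the middle ranks. Move the others slightly along $u_i$, down or up according to their ranks. Now apply (D3), preserving the $u_i$-projections of these middle observations and of the $Y_{ij}$. Each hyperplane involved contains at most $p$ observations in all, so this is allowed. The new sample has $\tilde u_i=u_i$, $\tilde\mu(u_i)=m_i$ and $\tilde\sigma(u_i)=Ts_i$. By Proposition 1, its outlyingness function is $f/T$, as Theorem 1 asserts.

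\hd{Proof of Theorem 2.} \emph{Necessity.} By \eqref{form}, $P=PM(\X)$ is a polytope. Let $\beta^*=\min_xO(x,\X)$. If $\beta^*=0$, then $u^\tau x=\mu(u)$ for all $u$ and all $x\in P$. So $P$ is a single point, which no hyperplane strictly separates from the data. It therefore lies in $B$.

Let $\beta^*>0$, and place the origin in the relative interior of $P$. Call a direction $b$ active if $Q(b,0,\X)=\beta^*$. Then $\mu(b)<0$, so $-b$ is not active. Also, $Q(b,\cdot,\X)$ is at most $\beta^*$ on $P$, hence constant there, and so $b\perp P$. Since $0$ minimizes a maximum of finitely many affine functions, some active directions are positively dependent. Take a minimal such set and rescale it so that $b_0+\dots+b_d=0$. It spans a space of dimension $d$, and $d\ge2$. Therefore $\dim P\le p-2$.

If $\dim P\le p-3$, then $P$ and any point of $B$ lie in a common $(p-2)$-flat. If $\dim P=p-2$, then $d=2$, and we claim that the flat spanned by $P$ meets the convex hull of the data. Otherwise, some $b$ in the plane of $b_0,b_1,b_2$ has $b^\tau X_a>0$ for all $a$. After relabeling, $b=c_1b_1+c_2b_2$ with $c_1,c_2\ge0$, not both zero. Taking medians in $c_1b_1^\tau X_a>-c_2b_2^\tau X_a$ gives $c_1\mu(b_1)+c_2\mu(b_2)\ge0$, a contradiction.
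\medskip

\emph{Sufficiency: the target function.} Choose affine coordinates $x=(z,y,t)\in\R^{p-2}\times\R\times\R$ in which the given flat is $F=\{y=0,\ t=1\}$ and $B$ contains the ball $\|x\|<4$. Write $P=\{x\in F:\ell_j(z,t)\le0,\ 3\le j\le M\}$, where each linear form $\ell_j$ depends on $z$ and is scaled so that $\ell_j>-1$ on $P$. For $p=2$ there are no such forms, and $M=2$. Put
$$
g_0=t-2,\qquad g_1=t+y,\qquad g_2=t-y,\qquad g_j=t+\ell_j+c_jy\quad(j\ge3).
$$
Let $H_i=\{g_i=0\}$ and $D=H_0\cap\{\|x\|<4\}$. Choose the $c_j$ large, so that every $H_i$ with $i\ge1$ cuts $D$, and such that no two gradients are parallel. Then
\begin{equation}\label{P}
P=\{g_0\ge-1\}\cap\bigcap_{i\ge1}\{g_i\le1\},\qquad\text{and on $P$ we have $g_0=-1$ and $g_i>0$ $(i\ge1)$.}
\end{equation}
Write $g_i(x)=(u_i^\tau x-m_i)/s_i$ with $\|u_i\|=1$ and $s_i>0$. Thus $m_0=2$, $s_0=1$, and $m_i=0$ for $i\ge1$. The $u_i$ span $\R^p$ because $P$ is bounded. The function $f=\max_{i\ge0}|g_i|$ is at least $1$, because $g_1+g_2-2g_0=4$.
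\medskip

\emph{The limit sample.} Let $r=(p+1)M+2$, and let $n$ be large in terms of $p$ and $M$. Form $\mathcal W^n$ from:
\begin{itemize}
\item $h-r$ copies of the origin and two copies of a point $Z_0\in D$; we also put $Z_i=0$ for $i\ge1$;
\item for each $i\ge0$, points $W_{i0},\dots,W_{ip}\in H_i$ close to $Z_i$, such that the vectors $W_{ij}-Z_i$ have the simplex property of the $w_{ij}$ above;
\item for each $i\ge1$, another $r-p-1$ points of $H_i\cap D$ (they coincide when $p=2$);
\item further points of $D$, at least $r$ on each side of each $H_i$ with $i\ge1$, bringing the number on $H_0$ to $h$;
\item one more point close to the origin, if $n$ is odd.
\end{itemize}
The total is $2h-2$ for even $n$ and $2h-1$ for odd $n$, as required. Choose the nonzero points by (D2), applied to $H_1,\dots,H_M$, with $Z_0$ counted once.

Each $H_i$ then contains exactly $h$ points. Any other hyperplane through $0$ contains at most $h-r+p<h$. Let $H\ne H_0$ be a hyperplane missing $0$. The set $H\cap H_0$ lies in a hyperplane through $0$, so it contains at most $r$ points. At most $r-1$ nonzero points lie off $H_0$. So $H$ contains at most $2r-1<h$ points, and (D1) applies.
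\medskip

\emph{The sample.} For small $\delta>0$, move the $W_{ij}$ along $u_i$ to points $Y_{ij}$ at level $(m_i,\delta s_i)$. Move each other point of $H_0$, except the copies of $Z_0$, by a vector $\delta\xi$. Here $0<u_i^\tau\xi<s_i/2$ for the one or two indices $i$ such that the point lies on $H_i$. The resulting sample lies in the ball $\|x\|<4$, so $\mu$ is $4$-Lipschitz.

In a near direction $u_i+v$ with $i\ge1$, at least $r$ projections are positive and at least $r$ are negative. So both middle order statistics are $0$. In a near direction $u_0+v$, the $n-h$ observations outside $J_0$ project below $Z_0$. With the two copies of $Z_0$, at least $h$ projections are at most that of $Z_0$. At $v=0$, the copies of $Z_0$ occupy the middle ranks. By (D4), each $u_i$ is therefore a cusp with $\mu(u_i)=m_i$ and $\sigma(u_i)=\delta s_i$, whose central observations are the copies of $Z_i$. In all cases $\mu(u_i+v)\le m_i+v^\tau Z_i$, so \eqref{low} gives
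$$
\sigma(u_i+v)\ge\delta s_i+\max_jv^\tau(A_{ij}-Z_i)\ge\delta s_i+\kappa\|v\|,
$$
with $\kappa>0$ independent of $\delta$.

Take $K=\R^p$. Then $g=f/\delta$ and $N(u,t)\le C\delta(\|u\|+|t|)$. Hence $N(v,v^\tau Z_i)\le5C\delta\|v\|$, and $N(u,\mu(u))$ is at most $\delta s_i+5C\delta\|v\|$ for near $u$ and at most $5C\delta$ for remote $u$. So (a) and (b) hold for small $\delta$, which we now fix.
\medskip

\emph{General position.} First move all observations other than the $Y_{ij}$ slightly, into general position. The medians in the directions $u_i$ become $\tilde m_i$, and they are not affected by small moves of the $Y_{ij}$. Put $\tilde s_0=\tilde m_0-1$ and $\tilde s_i=s_i-\tilde m_i$ for $i\ge1$. Then move the $Y_{ij}$ to level $(\tilde m_i,\delta\tilde s_i)$, using (D3). By Proposition 1, the new sample has outlyingness $\tilde f/\delta$, where $\tilde f(x)=\max_i|u_i^\tau x-\tilde m_i|/\tilde s_i$.

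Half of the inequalities defining $\{\tilde f\le1\}$ are $t\ge1$ and $u_i^\tau x\le s_i$ $(i\ge1)$. By \eqref{P}, these define $P$. The other half held strictly on $P$ before the perturbation, so they still hold. Thus $\{\tilde f\le1\}=P$. The open set $\{\tilde f<1\}$ lies in $P$, so it is empty. Hence the median set is $P$, and Theorem 2 is proved.

\hd{Proof of Theorem 3.} A similarity maps any sample into the given ball. For (i), it therefore suffices to find a nonempty open set of samples with $\dim PM=k$ for each $k\le p-2$. Larger $k$ are excluded by Theorem 2.
\medskip

\emph{(i) Directions.} Write $\R^p=V\oplus E$ orthogonally, with $\dim E=k$ and $q=\dim V\ge2$. Let the unit vectors $b_0,\dots,b_q$ be the vertices of a regular simplex in $V$. Choose $y\in V$ neither orthogonal nor parallel to any $b_i$, and let $u_i=\pm b_i$ satisfy $u_i^\tau y>0$. Choose $z\in V$ with $0<|u_i^\tau z|<u_i^\tau y/4$ for all $i$.

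For small $\gamma>0$, let $Z_i=-\varepsilon_ib_i$, where $\varepsilon_i>0$ solves the linear equation $\varepsilon_i=\gamma u_i^\tau(y-Z_i)$. Put $m_i=u_i^\tau Z_i$. Let $s_i$ be $u_i^\tau(y-Z_i)$ for odd $n$, and $\frac43$ of this for even $n$. Then $\beta=\varepsilon_i/s_i$ does not depend on $i$. Moreover, for every $i$, the projection $u_i^\tau y$ is the one that (D4) requires of $Y_1,\dots,Y_p$ at level $(m_i,s_i)$.
\medskip

\emph{Inner observations.} Let $r=q(q+1)+p$. Let $a_0,\dots,a_k$ be the vertices of a $k$-simplex in $E$ with centroid $0$. The $h-r$ inner observations are the $k+1$ \emph{shared} points $y+a_l$, then $2r+2$ copies of each $Z_i$, and finally copies of $z$ and $-z$, in numbers differing by at most one.

Fix $\gamma$ so small that $\pm z$ lie on opposite sides of each hyperplane $u_i^\tau x=m_i$, and that $\pm z$ and all $Z_j$ are at distance less than $s_i/2$ from it. For $j\ne i$, the point $Z_j$ is off this hyperplane, since $b_i^\tau Z_j>0>b_i^\tau Z_i$.
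\medskip

\emph{Outer observations.} Let $y_i\ne0$ be the projection of $y$ on $u_i^\perp$. Choose a basis $w_{i1},\dots,w_{i,q-1}$ of $V\cap u_i^\perp$ in which all coordinates of $y_i$ are negative, and put $w_{i0}=-p^{-1}\sum_{j\ge1}w_{ij}$. We may assume that none of these $q$ vectors is orthogonal to another $u_l$. For every $L>0$, the $p$ points $y_i+a_l$ and $Lw_{ij}$ $(j\ge1)$ are the vertices of a simplex in $u_i^\perp$ with $0$ in its relative interior. The negative of its centroid is $Lw_{i0}-(k+1)y_i/p$.

Move this last point and the $p$ vertices along $u_i$ to points $Y_{i0}$ and $Y_{i1},\dots,Y_{ip}$ at level $(m_i,s_i)$. The vertices $y_i+a_l$ become exactly the shared points, and the other $q$ points are new outer observations. For either parity of $n$,
\begin{equation}\label{pos}
\max_jv^\tau A_{ij}>0\qquad(0\ne v\perp u_i).
\end{equation}

Choose all further vectors by (D2). For each $i$, take $r-q$ vectors $w\in u_i^\perp$, giving observations $Lw+(m_i+s_i/4)u_i$. Complete the sample with observations $Lw$ arranged as in the third item of the proof of Theorem 1.

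Let the $i$th \emph{excess} be the number of $u_i$-projections above $m_i$ minus the number below. For large $L$ it is bounded in terms of $p$ alone. Take $w\perp u_i$ orthogonal to no other $u_l$, and a small $\eta\ne0$. A pair of vectors close to $\pm w+\eta u_i$ contributes $2\,\mathrm{sign}(\eta)$ to the $i$th excess and $0$ to the others. For $n\ge n_0(p)$ we can thus replace some of the pairs, keeping those near the axes, so that every excess is at most $1$ in absolute value.
\medskip

\emph{Conditions (a) and (b).} The limit of $\X/L$ satisfies the hypothesis of (D1). Each $u_i^\perp$ contains exactly $r$ nonzero points, and any other hyperplane through $0$ contains at most $q(q+1)+p-1<r$. Hyperplanes missing $0$ are handled as in Theorem 1. As there, $|\mu(u)|\le R\|u\|$ with $R$ independent of $L$.

Since $Z_i$ is parallel to $u_i$, its projection on a near vector $u_i+v$ is $m_i$. For small $\rho$ and large $L$, only the $r$ outer members of $J_i$ can change sides as $v$ varies. The excess thus stays below $2r+2$ in absolute value, and both middle order statistics equal $m_i$. By (D4), $u_i$ is a cusp with $\sigma(u_i)=s_i$, whose central observations are the copies of $Z_i$.

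Take $K=\{0\}$. Then $g(0)=\beta$ and $N(u,t)=|t|/\beta$, so (a) reduces to \eqref{pos}. For near $u\neq u_i$, \eqref{low} and \eqref{pos} give $\sigma(u)>s_i=N(u,\mu(u))$. For remote $u$, we have $\sigma(u)\ge cL>R/\beta$ when $L$ is large. So (b) holds.
\medskip

\emph{The median set.} Note that $Q(b_i,0,\X)=\beta>0$ for all $i$. Put $\tilde b_i=\pm\tilde u_i$, close to $b_i$. By Proposition 1, for all $\tX$ close to $\X$, the function
$$
G(x)=\max_{0\le i\le q}Q(\tilde b_i,x,\tX)
$$
equals $O(x,\tX)$ on a fixed open ball around $0$. Clearly $G\le O$ everywhere.

The differences of the perturbed shared points span a $k$-dimensional space $\tilde E$. Every $\tilde b_i$ is orthogonal to $\tilde E$, because the shared points are among $\tilde Y_{i1},\dots,\tilde Y_{ip}$ for every $i$. By continuity, the $\tilde b_i$ are the vertices of a simplex around $0$ in $\tilde E^\perp$. So $G$ is minimized exactly where its $q+1$ terms agree, which is a translate of $\tilde E$. At $\X$ this translate is $E$, so it meets the ball when $\tX$ is close to $\X$. Hence $PM(\tX)$ lies in this $k$-flat and contains a relatively open piece of it. This proves (i).
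\medskip

\emph{(ii)} Apply the construction of Theorem 2, with $B$ the given ball and $P$ a point of $U$. We can take $M=p+1$, so the bound on $n$ depends only on $p$. The final sample lies in the open neighborhood provided by Proposition 1. By \eqref{coer}, a small further perturbation changes $O$ by a factor uniformly close to $1$. All minimizers therefore stay in $U$.
\medskip

\emph{(iii)} In coordinates $x=(z,y,t)$, let
$$
f_\varepsilon(x)=\max\{|2-t|,\ |t+y+\varepsilon z_1|,\ |t-y|,\ |z_1|,\dots,|z_{p-2}|\}.
$$
Take the sample in general position constructed in Theorem 1 for $f_0$. Apply the shear $y\mapsto y-\varepsilon z_1$ only to the group and to the points $Y_{ij}$ that belong to the term $|t+y|$. On these observations, $t+y+\varepsilon z_1$ now takes the values that $t+y$ took before. For small $|\varepsilon|$ the sample remains in general position, and by Proposition 1 its outlyingness function is $f_\varepsilon/T$.

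Averaging the first three terms with weights $\frac12,\frac14,\frac14$ gives $f_\varepsilon\ge1+\varepsilon z_1/4$. The value $1-|\varepsilon|/8$ is attained: take $z_1=-\frac12\mathrm{sign}(\varepsilon)$, the other $z_j$ zero, and $(y,t)$ solving $2-t=t+y+\varepsilon z_1=t-y$. So every median has $z_1\le-\frac12$ if $\varepsilon>0$, and $z_1\ge\frac12$ if $\varepsilon<0$. No selection is continuous at $\varepsilon=0$, which proves (iii) and Theorem 3.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\small
\item Donoho, D.L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Harvard University.
\item Liu, R.Y. (1992). Data depth and multivariate rank tests. In \emph{$L_1$-Statistical Analysis and Related Methods}, 279--294. North-Holland.
\item Liu, X. (2017). On similarity of the sample depth contours. arXiv:1710.03897.
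\item Liu, X. and Zuo, Y. (2014). Computing projection depth and its associated estimators. \emph{Stat. Comput.} 24, 51--63.
\item Liu, X., Zuo, Y. and Wang, Z. (2013). Exactly computing bivariate projection depth contours and median. \emph{Comput. Statist. Data Anal.} 60, 1--11. arXiv:1112.6162.
\item Pokorn\'y, D., Laketa, P. and Nagy, S. (2022). Another look at halfspace depth: Flag halfspaces with applications. arXiv:2209.11445.
\item Stahel, W.A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe f\"ur Statistik, ETH Z\"urich.
\item Tyler, D.E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. \emph{Ann. Statist.} 22, 1024--1044.
\item Zuo, Y. (2003). Projection-based depth functions and associated medians. \emph{Ann. Statist.} 31, 1460--1490.
\item Zuo, Y. (2013). Multidimensional medians and uniqueness. \emph{Comput. Statist. Data Anal.} 66, 82--88.
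\item Zuo, Y. and Lai, S. (2011). Exact computation of bivariate projection depth and the Stahel--Donoho estimator. \emph{Comput. Statist. Data Anal.} 55, 1173--1179.
\item Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. \emph{Ann. Statist.} 28, 461--482.
\end{list}
\end{document}
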